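\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Vn}{\mathcal{V}_{\Psi}^{n}}
\newcommand{\ol}[1]{\overline{#1}}

\begin{document}

\title{A Short Proof of the Pattern Redundancy Bound for Alternating Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collapsing the runs of an i.i.d.\ sequence produces an alternating Markov chain. Farnoud, Santhanam, and Milenkovic proved that the length-$n$ patterns of these chains have worst case redundancy at most $(\pi\sqrt{2/3}\log e)\sqrt n+\log n$. We give a short, self-contained proof that needs no auxiliary lemma and removes the term $\log n$. We also give brief proofs of their lower bound and their sequential bound, and show separately that the redundancy has order $n^{1/3}$ up to logarithmic factors.
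\end{abstract}

\section{Introduction}

When a sample is small compared with the alphabet it comes from, it is natural to discard the names of the symbols and keep only the pattern of repeats. Orlitsky, Santhanam, and Zhang \cite{osz} showed that patterns of i.i.d.\ sequences of length $n$ have redundancy $O(\sqrt n)$, whatever the alphabet. Acharya et al.\ \cite{adjos} determined the order to be $n^{1/3}$ up to logarithmic factors, and Tang \cite{tang} reduced those factors. For general Markov sources, the pattern redundancy is not even sub-linear \cite{do}.

Samples corrupted by repetitions lead to a special class of Markov sources, the alternating chains. The main theorem of Farnoud, Santhanam, and Milenkovic \cite[Theorem 4]{fsm} states that their pattern redundancy satisfies, for every $n$,
\begin{equation}\label{eq:fsm}
\hat R(\Vn)\le\left(\pi\sqrt{\frac23}\log e\right)\sqrt n+\log n.
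\end{equation}
The proof in \cite{fsm}, the only one we know of, has three parts. A lemma expands pattern probabilities as sums over assignments of symbols and matches the terms of two such sums. The patterns are then sorted into equiprobable classes, indexed by a profile and by the multiplicity of the last symbol. Finally, a bound on the partition function is quoted.

Our purpose is to prove \eqref{eq:fsm} with less. We rename the symbols of the sequence by their frequency, reserving one name for the last symbol. The renamed sequence is conditionally uniform, so no pattern probabilities have to be expanded or compared. The multiplicity of the last symbol needs no index of its own, and the remaining count is carried out in one display. The proof shares with \cite{osz,fsm} its use of symmetry and of integer partitions. Its tools are classical: conditioning on symbol counts comes from the method of types \cite{ck}, and the count is the usual generating function estimate, as in \cite[Section 14.7]{apostol}.

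Sections \ref{sec:model} and \ref{sec:prelim} contain the definitions. The whole proof of \eqref{eq:fsm} is in Section \ref{sec:ub}, and uses nothing that comes after it. Section \ref{sec:lb} recovers the lower bound of \cite{fsm}, and Section \ref{sec:order} shows that its exponent is the correct one. Section \ref{sec:seq} treats sequential estimators.

\section{Distribution Estimation over Repetition Channels}\label{sec:model}

Let $p$ be a distribution over a finite or countable alphabet $\mathcal A$, with $0<p_a<1$ for all $a\in\mathcal A$. A repetition channel replaces each symbol of an i.i.d.\ sample from $p$ by one or more copies of it. Shortening every run to a single symbol gives the same result at the input and at the output of the channel. This result is \emph{alternating}, meaning that adjacent symbols differ.

The first $n$ symbols of the shortened sequence equal a given alternating sequence $\ol v=v_1\cdots v_n$ with probability
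\begin{equation}\label{eq:chain}
p(\ol v)=p_{v_1}\prod_{j=2}^n\frac{p_{v_j}}{1-p_{v_{j-1}}}
=(1-p_{v_n})\prod_{j=1}^{n}\frac{p_{v_j}}{1-p_{v_j}}.
\end{equation}
This is the \emph{alternating Markov chain} of $p$.

\section{Patterns, Partitions, and Redundancy}\label{sec:prelim}

The \emph{pattern} of a sequence is found by numbering its distinct symbols $1,2,\dots$ as they first occur. For example, `$banana$' has pattern $123232$. A one-to-one renaming of the symbols leaves the pattern unchanged. We write $p(\ol\psi)$ for the probability that a sequence drawn from \eqref{eq:chain} has pattern $\ol\psi$, and $\Vn$ for the collection of these pattern distributions, over all $\mathcal A$ and $p$. The corresponding collection for i.i.d.\ sequences is $\mathcal I_\Psi^n$.

The \emph{multiplicity} of a symbol is its number of occurrences. A \emph{partition} $\lambda$ is a sequence $\lambda_1\ge\lambda_2\ge\cdots$ of nonnegative integers with finite sum $|\lambda|$, possibly zero. Its positive terms are its \emph{parts}.

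The \emph{worst case redundancy} of a collection $\mathcal P$ of distributions over patterns of length $n$ is
\[
\hat R(\mathcal P)=\inf_q\,\sup_{p\in\mathcal P}\,\sup_{\ol\psi:\,p(\ol\psi)>0}\log\frac{p(\ol\psi)}{q(\ol\psi)},
\]
where the \emph{block estimator} $q$ ranges over all distributions on these patterns. Throughout, $\log$ has base $2$ and $\ln$ has base $e$.

\section{Block Estimators for Alternating Patterns}

\subsection{Upper Bound on the Redundancy}\label{sec:ub}

The following theorem implies \eqref{eq:fsm}.

\begin{thm}\label{thm:main}
For every $n\ge1$,
\[
\hat R(\Vn)\le\left(\pi\sqrt{\frac23}\log e\right)\sqrt n.
\]
\end{thm}

\begin{proof}
For a partition $\lambda$ with $|\lambda|<n$, let $T_\lambda$ be the set of alternating sequences of length $n$ over $\{0,1,2,\dots\}$ that end in $0$ and contain each $i\ge1$ exactly $\lambda_i$ times. For each of the $M$ partitions with $T_\lambda\ne\emptyset$, let $Q_\lambda$ be the distribution of the pattern of a uniformly chosen element of $T_\lambda$. Let $q_n$ be the average of these $M$ distributions.

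Draw $\ol v$ from \eqref{eq:chain}, and condition on its last symbol and on the multiplicity of every symbol. By the second product in \eqref{eq:chain}, all alternating sequences with these data are equally likely. Rename the last symbol $0$, and the other symbols present $1,2,\dots$ in a fixed order of nonincreasing multiplicity. This maps these sequences bijectively onto some $T_\lambda$ and preserves their patterns. The conditional distribution of the pattern is therefore one of the $Q_\lambda$. Averaging over the conditioning gives
\begin{equation}\label{eq:dom}
p(\ol\psi)\le\sum_\lambda Q_\lambda(\ol\psi)=M\,q_n(\ol\psi).
\end{equation}

To bound $M$, take $t>0$ and sum $e^{t(n-|\lambda|)}$ over all partitions. Each of our $M$ partitions contributes at least $1$. Since a partition is specified by its number of parts of each size $\mu$,
\begin{align*}
M&\le e^{tn}\prod_{\mu\ge1}\frac1{1-e^{-t\mu}}
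=\exp\biggl(tn+\sum_{j,\mu\ge1}\frac{e^{-t\mu j}}{j}\biggr)\\
&=\exp\biggl(tn+\sum_{j\ge1}\frac1{j(e^{tj}-1)}\biggr)
\le\exp\biggl(tn+\frac{\pi^2}{6t}\biggr),
\end{align*}
where we used $e^{tj}-1\ge tj$ and $\sum_j j^{-2}=\pi^2/6$. Setting $t=\pi/\sqrt{6n}$ gives $\ln M\le\pi\sqrt{2n/3}$.
\end{proof}

For example, when $n=4$ the nonempty sets are $\{1010\}$, $\{1210\}$, $\{1020,2010,0120,0210\}$, and the set of six orderings of $1,2,3$ followed by $0$. Thus $q_4$ gives probability $1/4$ to each of $1212$, $1213$, and $1234$, and $1/8$ to each of $1232$ and $1231$.

\begin{rem}
The term $\log n$ in \eqref{eq:fsm} pays for the multiplicity of the last symbol. Here that multiplicity is $n-|\lambda|$, and it costs nothing extra because the generating function counts all sizes $|\lambda|<n$ at once.
\end{rem}

\subsection{Lower Bound on the Redundancy}\label{sec:lb}

The lower bound in \cite{fsm} places one very likely symbol in every other position. We use the same construction, but as a reduction to the i.i.d.\ case, which avoids estimating maximum likelihoods.

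\begin{thm}\label{thm:lb}
For $n\ge2$, we have $\hat R(\Vn)\ge\hat R\bigl(\mathcal I_\Psi^{\lfloor n/2\rfloor}\bigr)$.
\end{thm}

\begin{proof}
Suppose that $p(\ol\psi)\le Cq(\ol\psi)$ for all $p\in\Vn$ and all $\ol\psi$. Given a distribution $r$ over $\mathcal A$ and $0<\delta<1$, add a symbol $*$, and set $p_*=1-\delta$ and $p_a=\delta r_a$. The chain moves from $*$ to $a$ with probability $r_a$. It starts at $*$, and moves from any $a\in\mathcal A$ to $*$, each with probability at least $1-\delta$. Hence the sequence ${*}x_1{*}x_2\cdots$ of length $n$ has probability at least $(1-\delta)^n\prod_{j\le n/2}r_{x_j}$.

The pattern of the symbols in even positions is a function $f$ of the full pattern. Every pattern $\ol\chi$ of length $\lfloor n/2\rfloor$, with i.i.d.\ probability $r(\ol\chi)$, therefore satisfies
\[
(1-\delta)^n r(\ol\chi)\le p\bigl(f^{-1}(\ol\chi)\bigr)\le Cq\bigl(f^{-1}(\ol\chi)\bigr).
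\]
Letting $\delta\to0$ shows that the estimator $q\circ f^{-1}$ has redundancy at most $\log C$ for i.i.d.\ patterns.
\end{proof}

By \cite[Theorem 13]{osz},
\[
\hat R(\mathcal I_\Psi^k)\ge\log\left(\frac{e^{23/12}}{\sqrt{2\pi}}\right)k^{1/3}(1+o(1)).
\]
Taking $k=\lfloor n/2\rfloor$ recovers \cite[Theorem 8]{fsm}, with the same constant.

\subsection{Order of Growth of the Redundancy}\label{sec:order}

The next theorem closes the gap between the exponents $1/3$ and $1/2$. It improves on Theorem \ref{thm:main} only for large $n$. As in \eqref{eq:dom}, we bound $p$ by a sum of a few fixed distributions, but we now find them by quantizing the source. Coverings of i.i.d.\ sources are used for this purpose in \cite{tang}, geometric grids of probabilities appear in \cite{css}, and unbiased random discretization is a known device in minimum description length theory \cite{bhll}.

We need Hoeffding's lemma \cite{hoeffding}: if a random variable $\xi$ has mean zero and lies in an interval of length $\epsilon$, then $E[e^\xi]\le e^{\epsilon^2/8}$.

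\begin{thm}\label{thm:order}
We have $\hat R(\Vn)=O\bigl(n^{1/3}\log^{4/3}n\bigr)$.
\end{thm}

\begin{proof}
Let $n\ge2$ and $K=n^2$. For $w\in[0,\infty)^K$ with at least two positive entries, the alternating chain of the distribution proportional to $w$ is
\begin{equation}\label{eq:weights}
P_w(\ol u)=\prod_{j=1}^n\frac{w_{u_j}}{\sum_{i\ne u_{j-1}}w_i},
\end{equation}
where for $j=1$ the sum is over all $i$. We modify $p$ in three steps.

First, we shrink the alphabet. Choose $h:\mathcal A\to\{1,\dots,K\}$ with independent uniform values, conditioned on being nonconstant, and put $w_i=\sum_{a:h(a)=i}p_a$. Since $1-p_a\ge1-w_{h(a)}$, every alternating $\ol u$ satisfies
\[
\sum_{\ol v:\,h(\ol v)=\ol u}p(\ol v)\le P_w(\ol u).
\]
For a fixed alternating $\ol v$, the map $h$ is injective on the symbols of $\ol v$ with probability at least $1-\binom n2/K\ge1/2$, as the conditioning only raises this probability. In that event $h(\ol v)$ has the pattern of $\ol v$. Hence $p(\ol\psi)\le2E[P_w(\ol\psi)]$.

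Second, we bound the weights. Scale $w$ so that its second largest entry is $1$, and let $w'_i$ be the point of $[n^{-3},n^3]$ nearest to $w_i$. Each denominator in \eqref{eq:weights} is at least $1$ and grows by at most $Kn^{-3}=1/n$. A factor whose numerator is not lowered thus keeps at least the fraction $n/(n+1)$ of its value. If the numerator is lowered, it becomes $n^3$ while all other weights are at most $1$. The new factor is then at least $n^3/(n^3+K)=n/(n+1)$, and the old one was at most $1$. Hence
\[
P_w(\ol u)\le(1+1/n)^nP_{w'}(\ol u)\le eP_{w'}(\ol u).
\]

Third, we round. Fix an integer $\ell\ge1$, and let $\epsilon=(6\ln n)/\ell$ and $G=\{n^{-3}e^{k\epsilon}:k=0,\dots,\ell\}$. Each $w'_i$ lies between two consecutive points of $G$. Choose $z_i$ at random from these two points so that $E[\ln z_i]=\ln w'_i$. Hoeffding's lemma gives $E[z_i]\le e^{\epsilon^2/8}w'_i$. For fixed $w'$, two applications of Jensen's inequality give
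\begin{align*}
\ln E[P_z(\ol u)]&\ge E[\ln P_z(\ol u)]\\
&\ge\sum_{j=1}^n\biggl(\ln w'_{u_j}-\ln\sum_{i\ne u_{j-1}}E[z_i]\biggr)\\
&\ge\ln P_{w'}(\ol u)-n\epsilon^2/8.
\end{align*}

Together, the three steps yield
\[
p(\ol\psi)\le2e^{1+n\epsilon^2/8}\,E[P_z(\ol\psi)]
\]
for a random $z\in G^K$. The pattern distribution of $P_z$ depends only on how many entries of $z$ take each of the $\ell+1$ values in $G$. These counts sum to $K$, so there are at most $(K+1)^\ell$ such distributions. Using their average as the estimator, we obtain
\[
\hat R(\Vn)\le\log(2e)+\frac{9n\ln^2n}{2\ell^2}\log e+\ell\log(n^2+1).
\]
The choice $\ell=\lceil(n\ln n)^{1/3}\rceil$ completes the proof.
\end{proof}

\section{Sequential Estimators for Alternating Patterns}\label{sec:seq}

A sequential estimator specifies a distribution $q(\psi_i|\psi^{i-1})$ for the next pattern symbol given the preceding ones, and assigns to $\psi^n=\psi_1\cdots\psi_n$ the product of these probabilities. If $n$ is known beforehand, the conditional probabilities of $q_n$ attain the bound of Theorem \ref{thm:main}, which gives \cite[Theorem 9]{fsm}.

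For unknown $n$, the estimator of \cite[Theorem 10]{fsm} repeatedly doubles a guessed length. An induction over the doublings bounds its redundancy by
\begin{equation}\label{eq:old}
2+\frac52\log n+\frac12\log^2n+\frac{4\pi\log e}{\sqrt3\,(2-\sqrt2)}\sqrt n.
\end{equation}
The standard device of mixing countably many estimators, as in \cite{ryabko}, makes the induction unnecessary.

\begin{thm}\label{thm:seq}
There is one sequential estimator $q$ such that, for all $n\ge1$, all $p\in\Vn$, and all $\psi^n$ with $p(\psi^n)>0$,
\[
\log\frac{p(\psi^n)}{q(\psi^n)}\le\left(\pi\sqrt{\frac23}\log e\right)\sqrt n+\log\bigl(n(n+1)\bigr).
\]
\end{thm}

\begin{proof}
Choose $k\ge1$ with probability $1/(k(k+1))$, draw a pattern from $q_k$, and continue it forever with a new symbol at every step. Let $q(\psi^n)$ be the probability that the result begins with $\psi^n$. The term $k=n$ alone gives
\[
q(\psi^n)\ge\frac{q_n(\psi^n)}{n(n+1)}.
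\]
By \eqref{eq:dom}, this is positive for every alternating pattern, since each has positive probability under some $p$. The ratios $q(\psi^i)/q(\psi^{i-1})$ therefore define a sequential estimator. Its bound follows from \eqref{eq:dom} and $\ln M\le\pi\sqrt{2n/3}$.
\end{proof}

This bound is below \eqref{eq:old} for every $n$: the coefficient of $\sqrt n$ is smaller by a factor of $2+2\sqrt2$, and $\log(n(n+1))\le1+2\log n$. Mixing the block estimators of Theorem \ref{thm:order} in the same way gives a sequential estimator with redundancy $O(n^{1/3}\log^{4/3}n)$.

\end{document}
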